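# Scalability of Second-order Consensus Under State-dependent Information Transmission: A Worst-case Jump at Decay Exponent 2/3 in Dense Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ double integrators whose position and velocity couplings share a nonincreasing weight $\alpha(s)=s^{-\beta+o(1)}$, where $s$ is the squared distance. The network is undirected, its algebraic connectivity is proportional to $n$, and inputs are normalized by degree. Each fixed group is known to reach consensus if $\int_0^\infty\alpha=\infty$. We determine how the worst transient from bounded initial states depends on $n$. If $\beta<2/3$, all agents converge exponentially, with constants independent of $n$ and of the dimension. For each $\beta\in[2/3,1)$ we construct a weight for which the group can spread to distance $n^{1/(2-2\beta)+o(1)}$ and need time $n^{\beta/(1-\beta)+o(1)}$ to settle, and we show that no weight with this exponent does worse. For $\beta=1$ both quantities can grow superpolynomially. The examples use staircase weights, nearly complete weighted graphs and dimension four.

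**Keywords:** Multi-agent systems, state-dependent weights, scalability, flocking, rendezvous.

## I. Introduction

A distributed protocol is meant to work for a group of any size. When links weaken with distance, convergence for each fixed size is not enough. A few agents may first be thrown so far that they barely hear the others, and then take very long to return.

Jing, Zheng and Wang [1] equipped the second-order protocol of Ren and Atkins [2] with a weight $\alpha(|x_i-x_j|^2)$. They proved global consensus on connected undirected graphs when $\int_0^\infty\alpha=\infty$ [1, Theorem 3]. For the Cucker–Smale (C-S) weight $H(1+s)^{-\beta}$ of [3], this means $\beta\le1$. Related nonlinear protocols are treated in [4]. These arguments bound the total energy, so they allow a single agent to collect the energy of the whole group.

Bounds independent of $n$ are known under stronger hypotheses. For pure velocity alignment they hold when $\beta\le1/2$ [5]. Shu and Tadmor [6], [7] and Shvydkoy and Tadmor [8] obtained such bounds with attractive potentials that grow at least linearly. Here the potential grows like $r^{2-2\beta}$, so this again requires $\beta\le1/2$. For $\beta>1/2$ the potential is nonconvex, the attraction vanishes at infinity, and the alignment weight is integrable in the distance.

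In this paper we show that, on dense networks, the worst case changes at $\beta=2/3$. Below this value, spread and settling time are bounded independently of $n$ (Theorem 1). At this value they jump, for suitable weights, to $n^{3/2+o(1)}$ and $n^{2+o(1)}$. We find the exact worst-case exponents throughout $[2/3,1)$ (Theorems 2 and 3).

The threshold has a simple heuristic explanation. The energy allows a fraction $\ell^{2\beta-2}$ of the agents to reach distance $\ell$. They complete about $\ell^\beta$ revolutions before damping recalls them. They can therefore change another agent's energy by the relative amount $\ell^{3\beta-2}$.

The upper bound uses the individual energies and cross terms of [6], [7], together with an estimate of interaction Morawetz type, an idea from dispersive equations [9]. The lower bound passes energy through successive generations of agents, in the spirit of [10].

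**Notation:** $|\cdot|$ is the Euclidean norm, $x_{ij}=x_i-x_j$, $v_{ij}=v_i-v_j$, $\alpha_{ij}=\alpha(|x_{ij}|^2)$ and $r_{ij}=(1+|x_{ij}|^2)^{1/2}$. Positive constants $c,C$ may change from line to line and never depend on $n$ or the dimension. We write $X\asymp Y$ for $cY\le X\le CY$.

## II. Problem Formulation

### A. Preliminaries of Graph Theory

A graph is a symmetric matrix $G\in[0,1]^{n\times n}$, $n\ge2$, with degrees $d_i=\sum_jG_{ij}$ and Laplacian $L=\operatorname{diag}(d_i)-G$. It is *$\delta$-dense*, $\delta>0$, if $\lambda_2(L)\ge\delta n$. The complete graph is 1-dense.

A $\delta$-dense graph has $\delta n/2\le d_i\le n$. Hence $p_{ij}=G_{ij}/d_i$ and $\pi_i=d_i/\sum_jd_j$ satisfy
$$\pi_ip_{ij}=\pi_jp_{ji},\qquad p_{ij}\le C\pi_j,\qquad \pi_i\asymp1/n .$$
The *mass* of a set of agents is the sum of their $\pi_i$.

### B. Systems and Consensus

The agents move in a Euclidean space according to
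$$\dot x_i=v_i,\qquad \dot v_i=-\sum_jp_{ij}\alpha_{ij}(x_{ij}+v_{ij}).\tag{1}$$
This is the dynamic protocol of [1], with each input divided by the degree.

*Assumption 1:* $\alpha:[0,\infty)\to(0,\infty)$ is locally Lipschitz and nonincreasing, and $\log\alpha(s)/\log s\to-\beta$ as $s\to\infty$.

The *spread* is $D(t)=\max_{i,j}(|x_{ij}|+|v_{ij}|)$, and the *settling time* is $\sup\{t:D(t)\ge1\}$. Fix $\alpha,\delta,D_0$. Let $\mathsf D_n$ and $\mathsf T_n$ be the suprema of $\sup_tD(t)$ and of the settling time. They are taken over all $\delta$-dense graphs with at most $n$ vertices, all dimensions, and all solutions with $D(0)\le D_0$.

### C. Useful Lemmas

All lemmas are proved in the Appendix.

**Lemma 1.** For a $\delta$-dense graph, a pseudometric $\mathsf d$ on its vertices, and $a\in\{1,2\}$,
$$\sum_{i,j}\pi_i\pi_j\mathsf d_{ij}^a\le C\sum_{i,j}\pi_ip_{ij}\mathsf d_{ij}^a .$$

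By conservation of momentum we may assume $\sum\pi_ix_i=\sum\pi_iv_i=0$. Put $U(r)=\frac12\int_0^{r^2}\alpha$ and $U_{ij}=U(|x_{ij}|)$, and define
$$\Phi_i=\sum_jp_{ij}U_{ij},\qquad e_i=\tfrac12|v_i|^2+\Phi_i,$$
$$\mathcal K=\tfrac12\sum\pi_i|v_i|^2,\qquad \mathcal W=\tfrac12\sum\pi_i\Phi_i,\qquad \mathcal E=\mathcal K+\mathcal W .$$
Then $\dot{\mathcal E}=-\mathcal D$, where $\mathcal D=\frac12\sum\pi_ip_{ij}\alpha_{ij}|v_{ij}|^2$. In particular $\mathcal E\le C$. Also,
$$\dot e_i=-\sum_jp_{ij}\alpha_{ij}(x_{ij}\cdot v_j+v_{ij}\cdot v_i),\tag{2}$$
which implies
$$\dot e_i+\tfrac12\sum_jp_{ij}\alpha_{ij}|v_{ij}|^2\le C\sum_j\pi_j\big(\alpha_{ij}|x_{ij}||v_j|+|v_j|^2\big).\tag{3}$$
Since $U(r)/r^2$ is nonincreasing, $\sqrt{U_{ij}}$ is a pseudometric. Apply Lemma 1, and average $U_{ij}\le3(U_{ik}+U_{kl}+U_{lj})$ against $p_{ik}p_{jl}$. This gives
$$\sum\pi_k\pi_lU_{kl}\le C\mathcal E,\qquad U_{ij}\le C(e_i+e_j+\mathcal E).\tag{4}$$

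For $\beta<1$ we consider sequences of solutions with $\max_ie_i\le\Lambda$ on $[0,T]$, where $\Lambda\to\infty$. We write $X\preceq Y$ if $X\le\Lambda^{o(1)}Y$, uniformly in time and in the indices. A quantity is *negligible* if it is $O(\Lambda^{-P})$ for every $P$. By (4), distances are at most $\Lambda^{O(1)}$, so
$$r_{ij}^{-2\beta}\preceq\alpha_{ij}\preceq r_{ij}^{-2\beta},\qquad \tfrac12\alpha_{ij}|x_{ij}|^2\le U_{ij}\preceq\alpha_{ij}|x_{ij}|^2 .$$

For a fixed $q\in(0,1]$, put
$$E=\Lambda^q,\qquad \ell=E^{1/(2-2\beta)},\qquad \mathcal J=\{i: e_i\le E\text{ on }[0,T]\}.$$
Thus $r_{ij}\preceq\ell$ for $i,j\in\mathcal J$. We call $q$ *admissible* if the complement of $\mathcal J$ has negligible mass. The value $q=1$ is always admissible.

**Lemma 2.** If $q$ is admissible, then $\mathcal E(t)\le Ce^{-\lambda t}$ on $[0,T]$ up to a negligible error, where $1/\lambda\preceq\ell^{2\beta}$. There is no error when $q=1$.

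## III. Consensus with Decay Exponent Below 2/3

The main step is that an energy bound for almost all agents improves itself.

**Lemma 3.** Let $1/2\le\beta<2/3$ and $T\le\Lambda^{O(1)}$. There is $\eta=\eta(\beta)\in(0,1)$ such that, if $q$ is admissible, so is $(1-\eta)q$.

**Theorem 1.** Let Assumption 1 hold with $\beta<2/3$. There are $C,c>0$, depending only on $\alpha,\delta,D_0$, such that every solution of (1) on a $\delta$-dense graph with $D(0)\le D_0$ satisfies
$$D(t)\le Ce^{-ct},\qquad t\ge0 .$$

*Proof.* Suppose the energies $e_i$ are not uniformly bounded. Take a sequence of solutions, each stopped at the first time $T$ when $\max_ie_i=\Lambda$, with $\Lambda\to\infty$. By (3) and Lemma 2 with $q=1$, the energies rise by a negligible amount after time $\Lambda^C$. Shortening $T$, we may assume $T\le\Lambda^C$ and $\max_ie_i(T)\ge\Lambda/2$.

For every admissible $q$, Lemma 2 gives $\int_0^T\sqrt{\mathcal E}\preceq\ell^{2\beta}$. If $\beta<1/2$, take $q=1$. Then (3) yields $\ell^{2-2\beta}=\Lambda\preceq\ell^{1-2\beta}\ell^{2\beta}=\ell$, a contradiction. If $\beta\ge1/2$, then $\alpha_{ij}|x_{ij}|\preceq1$, and (3) yields $\Lambda\preceq\Lambda^{q\beta/(1-\beta)}$. Lemma 3 provides arbitrarily small admissible $q$, so this is again a contradiction.

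Thus $e_i\le C$. By (4), all distances are bounded, so $\alpha_{ij}\ge c$. The proof of Lemma 2, with constants in place of $\Lambda^{o(1)}$ and $\ell$, gives $\mathcal E\le Ce^{-ct}$. From (1) and (2),
$$\dot e_i\le-c|v_i|^2+C\sqrt{\mathcal E},\qquad \frac d{dt}(x_i\cdot v_i)\le C|v_i|^2-c|x_i|^2+C\sqrt{\mathcal E}.$$
Moreover $e_i+\mathcal E\asymp|x_i|^2+|v_i|^2+\mathcal E$. Gronwall's inequality for $e_i+\mathcal E+c'x_i\cdot v_i$, with $c'$ small, completes the proof. ∎

## IV. Consensus with Decay Exponent at Least 2/3

### A. Worst-case Spread and Settling Time

**Theorem 2.** Under Assumption 1 with $\beta<1$,
$$\mathsf D_n\le n^{1/(2-2\beta)+o(1)},\qquad \mathsf T_n\le n^{\beta/(1-\beta)+o(1)}.\tag{5}$$

*Proof.* We have $e_i\le2\mathcal E/\pi_i\le Cn\mathcal E$. Take $\Lambda=Cn$ and $q=1$. Then (4) gives $D\preceq\ell$, and Lemma 2 gives $D(t)<1$ for $t\ge C\lambda^{-1}\log n$. ∎

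This estimate lets one agent hold all the energy. The next theorem shows that its exponents are attained.

**Theorem 3.** For every $\beta\in[2/3,1]$ there is a smooth weight satisfying Assumption 1 and $\int_0^\infty\alpha=\infty$ with the following property. For each $\delta\in(0,1)$ there is $D_0$ such that, already in $\mathbb R^4$:

1. If $\beta<1$, equality holds in both parts of (5).
2. If $\beta=1$, then $\mathsf D_n$ and $\mathsf T_n$ grow faster than every power of $n$.
3. Both remain unbounded when only graphs with $G_{ij}\in\{0,1\}$ are allowed.

The construction keeps most agents at the origin. On each plateau of $\alpha$, the others behave like harmonic oscillators. One generation drives all lighter generations resonantly to the next plateau, where the next generation takes over.

### B. A Staircase Transmission Weight

For $k\ge k_1$, with $k_1$ large, choose integers
$$k^{7/4}\le\nu_k\le k^2/2-k^{7/4},\qquad \nu_k/k^2\to(1-\beta)/\beta .$$
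This is possible because $\beta\ge2/3$. Starting from $\Omega_{k_1-1}=R_{k_1}=1$, define
$$\theta_k=2^{-k^2},\quad\rho_k=2^{-\nu_k},\quad\Omega_k=\theta_k\Omega_{k-1},\quad R_{k+1}=\frac{R_k}{\theta_k\rho_k},\quad V_k=\Omega_{k-1}R_k .$$
Then $V_{k+1}=V_k/\rho_k$. Let $\alpha$ be smooth and nonincreasing, with
$$\alpha=1\text{ on }[0,1],\qquad \alpha=\Omega_k^2\text{ on }[R_k^2(1+\Omega_k^3),R_{k+1}^2].$$
We have $\log_2(1/\Omega_k)\sim k^3/3$ and $\log_2R_k\sim k^3/(3\beta)$, so Assumption 1 holds. Also $U(R_k)\asymp V_k^2\to\infty$.

Choose $\mu_k=M_k\Omega_k$ with $1/\mu_k\in2\pi\mathbb Z$ and $M_k\asymp2^{k^{3/2}}$. Put
$$m_k=(k!\,V_k)^{-2},\qquad\varepsilon_k=\mu_k/\rho_k .$$
Taking logarithms verifies
$$\begin{gathered}\varepsilon_k=o(m_k),\qquad\varepsilon_{k+1}=o(\mu_k),\qquad m_k=o(\theta_{k+1}^5),\\ k^3M_{k-1}=o(M_k),\qquad M_k^2\theta_k\to0,\qquad\theta_k\le\rho_k^2.\end{gathered}\tag{6}$$

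Fix a small constant $\zeta>0$, then a large $k_0$, and any $K>k_0$. In the construction and in Lemmas 4 and 5, $o(\cdot)$ refers to $k_0\to\infty$, uniformly in everything else. The constants $c,C$ do not depend on $\zeta,k_0,K$.

### C. The Network

Let $\mathcal G$ be the group of the eight signed $2\times2$ permutation matrices. Let $\mathbf n_1,\mathbf n_2,\mathbf n_3$ be planar unit vectors with sum zero.

A *body* is a label $b=(k,a)$, where $a\in\{1,2\}$ and $k\in\{k_0,\dots,K\}$ is its *level*. Write $m_b=m_k$. Among $n=24/m_K$ agents, body $b$ consists of 24 clusters, each containing $m_b/m_K$ coincident agents. These numbers are integers. The clusters are located at
$$gz_b\otimes\mathbf n_l\in\mathbb R^4,\qquad g\in\mathcal G,\quad l=1,2,3,$$
where $z_b(t)\in\mathbb R^2$. The remaining $(1-o(1))n$ agents form the *core* and rest at the origin.

For $\gamma\in\mathcal G$ and $l'\ne l$, an agent of cluster $(b,g,l)$ assigns total weight $c_{bb'}^\gamma$ to cluster $(b',g\gamma,l')$. It assigns the remainder $p_b=1-2\sum_{b',\gamma}c_{bb'}^\gamma$ to the core. Each total is divided equally among its recipients. The coefficients are as follows.

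- If $b'=(k,a)$ and $b$ has higher level, then for the four rotations $\gamma$,
$$c_{bb'}^\gamma=2\varepsilon_k\big(-\xi_{bb'}\cdot\gamma(0,1)^T\big)_+,\qquad m_{b'}c_{b'b}^{\gamma^{-1}}=m_bc_{bb'}^\gamma .$$
The parameter $\xi_{bb'}\in\mathbb R^2$ ranges over the closed $\zeta$-ball about $(-2,0)$ if $a=1$, and about $(0,1)$ if $a=2$. Note that $-\sum_\gamma c_{bb'}^\gamma\gamma(0,1)^T=2\varepsilon_k\xi_{bb'}$.
- If $b$ has level $k$, then $c_{bb}^\gamma=\mu_k/k$ for the coordinate swap $\gamma$.
- All other coefficients vanish.

The entries $np_{ij}$ between bodies are symmetric, and are $o(1)$ because $\varepsilon_k=o(m_k)$. Those from a body to the core are $1+o(1)$. Complete the matrix by symmetry, with a constant core block chosen to give row sums $n$. That constant is also $1+o(1)$.

Dividing by the largest entry gives a regular graph $G$ realizing these $p_{ij}$. Every core agent is joined to all agents with weight $1-o(1)$, so $\lambda_2\ge(1-o(1))n\ge\delta n$.

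The forces on the core cancel, since $\sum_l\mathbf n_l=0$. With $y_b=z_b+\dot z_b$, system (1) reduces to
$$\ddot z_b=-\alpha(|z_b|^2)y_b-\sum_{b',\gamma}c_{bb'}^\gamma\Big[\alpha(Q)(2y_b+\gamma y_{b'})-2\alpha(|z_b|^2)y_b\Big].\tag{7}$$
Here $Q=|z_b|^2+z_b\cdot\gamma z_{b'}+|z_{b'}|^2$ is the squared distance between linked clusters. It satisfies
$$Q\ge\min(|z_b|,|z_{b'}|)^2,\quad Q\ge\tfrac34\max(|z_b|,|z_{b'}|)^2,\quad\big|\sqrt Q-|z_b|\big|\le|z_{b'}|.\tag{8}$$

### D. An Auxiliary System

Let $t_{k_0}=0$ and $t_{k+1}=t_k+1/(\mu_k\Omega_k)$. *Gate $k$* is the state
$$z=(R_k,0),\qquad\dot z=V_k(\Omega_k,\tfrac12).$$
We want every body of level at least $k$ to pass gate $k$ at time $t_k$, except that $(k,2)$ should pass a quarter period early, at $t_k-\pi/(2\Omega_k)$.

A body of level $k$ is a *pump* from its passage through gate $k$ until $t_{k+1}$, and is *retired* afterwards. A body of higher level is a *$k$-passenger* between gates $k$ and $k+1$.

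We modify (7) in two ways.

1. Bodies wait at the origin before gate $k_0$. At each prescribed gate time, the body is reset to the gate state.
2. For a $k$-passenger, in the first term of (7) and in the terms from levels at most $k$, we replace $\alpha$ by
$$\bar\alpha+\chi(Y)(\alpha-\bar\alpha),\qquad\bar\alpha=\max(\alpha,\Omega_k^2).$$

Here $\chi$ is Lipschitz with values in $[0,1]$, equals 1 on $[0,\zeta/20]$, and vanishes on $[\zeta/10,\infty)$. The part of the acceleration carrying the factor $\chi$ is the *exterior force*. The variable $Y$ is the time integral of its norm since gate $k$, divided by $V_{k+1}$. Automatically $Y\le\zeta/10$.

For a pump of level $k$ or a $k$-passenger we use *stage units*. Length is measured in $V_k/\Omega_k$, and $s$ is $\Omega_k$ times the time since its gate $k$. A prime denotes $d/ds$, and we drop the index $k$. Put $\kappa=\mu/k$ for a pump and $\kappa=\varepsilon$ for a passenger. For a passenger $b$, write $\xi_a=\xi_{b,(k,a)}$.

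**Lemma 4.** For all parameter values, the auxiliary solution has the following properties up to time $t_K$.

(i) A pump satisfies $z=(0,\frac12\sin s)+o(1)$. A passenger satisfies
$$\Big|z-(0,\tfrac12\sin s)-\frac{\varepsilon s}2(\xi_2\sin s-\xi_1\cos s)\Big|\le o(1+\varepsilon s)+Y/\rho .$$
The derivatives of these errors obey the same bounds.

(ii) Pumps and passengers satisfy $|z|\ge\theta$, and $|z|\ge\theta+c\kappa s$ for $s\ge1$.

(iii) In the original units, a retired body of level $j$ satisfies $|z|+|\dot z|\le w_j:=j^2V_j/\Omega_j$.

**Lemma 5.** If a $k$-passenger arrives exactly at gate $k+1$ at its prescribed time, then its $Y$ is $o(1)$.

*Proof of Theorem 3.* A passenger's stage ends at $S=1/\mu$ or $S=1/\mu-\pi/(2\theta_{k+1})$. In both cases $S\in2\pi\mathbb Z$ and $\mu S=1-o(1)$. Put $Z=\rho z$, and take values just before the reset. Lemma 4 gives
$$|Z(S)+\xi_1/2|\le\zeta/5,\qquad|Z'(S)-\xi_2/2|\le\zeta/5 .$$
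Apply the following map simultaneously to all passengers and stages:
$$\xi_1\mapsto\xi_1+2\big(Z(S)-(1,0)\big),\qquad \xi_2\mapsto\xi_2-2\big(Z'(S)-(\Omega_{k+1},\tfrac12)\big).$$
It is continuous, because the equations are locally Lipschitz and the reset times are fixed. It sends the product of the parameter balls into itself, so Brouwer's theorem gives a fixed point.

At the fixed point, no reset after time 0 changes a state. Lemma 5 then gives $\chi(Y)\equiv1$. We have therefore obtained a true solution of (1) on $[0,t_K]$. Its initial spread is at most $D_0=CV_{k_0}/\Omega_{k_0}$, independently of $K$.

Now fix $k_0$ and let $K\to\infty$. We have
$$D(t_K)\ge R_K,\qquad t_K\ge(M_{K-1}\Omega_{K-1}^2)^{-1}=R_K^{2\beta+o(1)},$$
while $n=24(K!\,V_K)^2=R_K^{2-2\beta+o(1)}$. Since $\log R_{K+1}/\log R_K\to1$, assertions 1 and 2 follow for all large $n$.

For assertion 3, fix $K$ and replace each agent by many coincident copies. Replace each weight by a regular bipartite graph of nearly that density, and each loop by a regular graph. The resulting graph has minimum degree $1-o(1)$ times its order, so it is $\delta$-dense. As the number of copies grows, the solutions converge uniformly on $[0,t_K]$. ∎

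## V. Applications

### A. The Transmission Law of the C-S Model

Take $\alpha(s)=H(1+s)^{-\beta}$ with any $H>0$ and $\beta<2/3$. Theorem 1 gives exponential consensus on the complete graph, uniformly in $n$. For $1/2<\beta<2/3$, alignment alone cannot guarantee flocking even for two agents. The attraction restores a uniform guarantee although it vanishes at infinity.

### B. Rendezvous

Under Theorem 1, distances never exceed $C$. The weight can therefore be brought to zero between distances $C$ and $C+1$ without changing any trajectory. One finite sensing radius, depending only on $\alpha,\delta,D_0$, then gives rendezvous for every group size, and no link is lost.

## VI. Conclusion

On dense networks, every weight with exponent $\beta<2/3$ gives consensus uniformly in the group size. For each $\beta\in[2/3,1]$, some nonintegrable weight allows energy to concentrate in very few agents. For $\beta<1$ this attains the largest exponents of spread and settling time that the total energy permits.

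The lower bounds concern the worst weight and the worst dense graph. For $\beta\ge2/3$ they do not decide the behavior of the exact power law, of the complete graph, or of dimensions below four.

## Appendix: Proofs of the Lemmas

### Proof of Lemma 1

The matrix $P=[p_{ij}]$ is self-adjoint in $\ell^2(\pi)$, with spectral gap at least $\delta$. Its rows have $\pi$-density at most $C$. With $\tilde P=(I+P)/2$, it follows that
$$(P\tilde P^kP)_{ij}/\pi_j\ge1-C(1-\delta/2)^k\ge1/2$$
for some $k=k(\delta)$. Apply the triangle inequality along the corresponding stationary walk of $k+2$ steps, raise to the power $a$, and take expectations. ∎

### Proof of Lemma 2

Let $X=\sum\pi_ix_i\cdot v_i+\mathcal W$. Then
$$\dot X=2\mathcal K-\tfrac12\sum\pi_ip_{ij}\alpha_{ij}|x_{ij}|^2\le2\mathcal K-\Lambda^{-o(1)}\mathcal W .$$
Pairs containing an agent outside $\mathcal J$ contribute negligibly. Up to these errors, Lemma 1 gives
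$$\mathcal K\preceq\ell^{2\beta}\mathcal D,\qquad\sum\pi_i|x_i|^2\preceq\ell^{2\beta}\mathcal W,\qquad|X|\preceq\ell^\beta\mathcal E .$$
For a suitable $\lambda'=\ell^{-2\beta}\Lambda^{-o(1)}$, the function $\mathcal H=\mathcal E+\lambda'X$ therefore satisfies $\mathcal H\asymp\mathcal E$ and $\dot{\mathcal H}\le-\lambda'\Lambda^{-o(1)}\mathcal H$, again up to negligible errors. Integration proves the claim. ∎

### Proof of Lemma 3

Put
$$\tau=\ell^\beta,\quad\Gamma=E/\tau=\ell^{2-3\beta},\quad N=\Gamma^{1/6},\quad\sigma=E/N,\quad\omega_{ij}=r_{ij}^{2-4\beta}.$$
Thus $\Gamma$ is a positive power of $\Lambda$. We have $\ell^{3-4\beta}=\Gamma\sqrt E$ and $\ell^{2\beta-1}=\sqrt E/\Gamma$. Also $\alpha_{ij}+\alpha_{ij}^2|x_{ij}|^2\preceq\omega_{ij}\le1$.

Divide $[0,T]$ into windows $I$ of length $\tau$, the last possibly shorter. By (3), within a window each $e_i$ rises by at most $\Lambda^{o(1)}\tau=o(\sigma)$, and
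$$\int_I\sum_jp_{ij}\alpha_{ij}|v_{ij}|^2\preceq E\qquad(i\in\mathcal J).\tag{9}$$
Let $\mathcal E_I$ be the total energy at the start of $I$. By Lemma 2, it is negligible after the first $\Lambda^{o(1)}\tau$ windows.

Since $\beta\ge1/2$, we have $|U(r)-U(r')|\preceq|r-r'|^{2-2\beta}$ at the distances that occur. Writing $\Phi_i-\Phi_j=\sum p_{ik}p_{jl}(U_{ik}-U_{jl})$ and using (4) gives
$$|\Phi_i-\Phi_j|\preceq r_{ij}^{2-2\beta}.\tag{10}$$

*Step 1: encounters.* Fix $c_0>0$. Suppose $i\in\mathcal J$ and $e_i\ge c_0\sigma$ on a subinterval $I'$ of a window. We claim that
$$A:=\int_{I'}|\dot v_i|\preceq N\Gamma\sqrt E,\qquad \int_{I'}\omega_{ij}|v_{ij}|^2\preceq N\Gamma^2E\quad(j\in\mathcal J).\tag{11}$$

Let $\phi(x)=(1+|x|^2)^{2-2\beta}$. At $x_{ij}$, its Hessian has eigenvalues $\asymp\omega_{ij}$, and $|\nabla\phi|\preceq\Gamma\sqrt E$.

For $j\in\mathcal J$, split $I'$ into $I_j^-$ and $I_j^+$ at the first time when $e_j\le c_1c_0\sigma$, with $c_1$ small. Either part may be empty. On the later part $I_j^+$ we have $e_j\le2c_1e_i$. Since $\frac12|v_i|^2\ge e_i-e_j-|\Phi_i-\Phi_j|$, on that part
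$$\frac d{dt}\big(\nabla\phi(x_{ij})\cdot v_i\big)\ge c\,\omega_{ij}e_i-C\omega_{ij}|\Phi_i-\Phi_j|-|\nabla\phi||\dot v_i| .$$
By (10), $\omega_{ij}|\Phi_i-\Phi_j|\preceq\Gamma^2$. Hence
$$\int_{I_j^+}\omega_{ij}e_i\preceq\Gamma\sqrt E\,(\sqrt E+A).\tag{12}$$
The agents with nonempty $I_j^-$ have mass at most $C/\sigma$. Therefore
$$B:=\int_{I'}\sum_j\pi_j\omega_{ij}\preceq N\Gamma(1+A/\sqrt E).$$
Equations (1) and (9), with Cauchy–Schwarz, give $A\preceq\sqrt{\tau B}+\sqrt{EB}$. These two inequalities prove the first part of (11), for every $c_0$.

On $I_j^+$, the second part now follows from (12). On $I_j^-$, the first part also applies to $j$, with constant $c_1c_0$. There we integrate
$$\frac d{dt}\big(\nabla\phi(x_{ij})\cdot v_{ij}\big)\ge c\,\omega_{ij}|v_{ij}|^2-|\nabla\phi|(|\dot v_i|+|\dot v_j|).$$
This proves (11).

*Step 2: mean speeds.* Let $\|\cdot\|$ be the norm of $L^2(I)$, and put $Z_I=\sum_j\pi_j\|v_j\|$. Lemma 1 gives $Z_I\le C\sum\pi_jp_{jl}\|v_{jl}\|$.

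For $j,l\in\mathcal J$, let $\Delta=\int_I\alpha_{jl}|v_{jl}|^2$, and let $r_0$ be the value of $r_{jl}$ at the start of $I$. On $I$ we have $r_{jl}\le r_0+\sqrt\tau\|v_{jl}\|$ and $r_{jl}\preceq\ell$. Thus
$$\|v_{jl}\|^2\preceq\Delta\big(r_0^{2\beta}+\ell^{2\beta-1}\sqrt\tau\|v_{jl}\|\big),$$
and so $\|v_{jl}\|\preceq\sqrt\Delta\,r_0^\beta+\Delta\ell^{2\beta-1}\sqrt\tau$. Over these pairs, $\sum\pi_jp_{jl}r_0^{2\beta}\preceq\ell^{4\beta-2}$. Up to negligible errors, Cauchy–Schwarz and $\int\mathcal D\le C$ give
$$\sum_IZ_I\preceq\ell^{2\beta-1}\sum_I\Big[\Big(\int_I\mathcal D\Big)^{1/2}+\sqrt\tau\int_I\mathcal D\Big]\preceq\ell^{2\beta-1}\sqrt\tau=E\Gamma^{-3/2}.\tag{13}$$

*Step 3: an exponential moment.* Let $\Psi(e)=\cosh((e/\sigma-1)_+)$ and $\mathcal M=\sum_{i\in\mathcal J}\pi_i\Psi(e_i)$. Interactions with agents outside $\mathcal J$ add a negligible multiple of $\mathcal M$ to $\dot{\mathcal M}$.

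Write $\Psi_i'=\Psi'(e_i)$. By (2), a pair in $\mathcal J$ with $e_i\ge e_j$ contributes $-\pi_ip_{ij}\alpha_{ij}$ times
$$(\Psi_i'-\Psi_j')x_{ij}\cdot v_j-\Psi_j'x_{ij}\cdot v_{ij}+\frac{\Psi_i'+\Psi_j'}2|v_{ij}|^2+\frac{\Psi_i'-\Psi_j'}2(|v_i|^2-|v_j|^2).$$
This vanishes unless $e_i>\sigma$. We use
$$\Psi_i'-\Psi_j'\le\sigma^{-2}\Psi(e_i)(e_i-e_j),\qquad e_i-e_j\le\sqrt{2E}|v_{ij}|+|\Phi_i-\Phi_j| .$$
The last of the four terms has an unfavorable sign only if $|v_j|>|v_i|$, and then $e_i-e_j\le|\Phi_i-\Phi_j|$. By (10), the pair's contribution is therefore $\preceq\pi_i\pi_j\Psi(e_i)$ times
$$\sigma^{-2}\sqrt E\,|v_j|\big(\sqrt{\omega_{ij}}|v_{ij}|+\Gamma\big)+\sigma^{-1}\mathbf 1_{\{e_j>\sigma\}}\sqrt{\omega_{ij}}|v_{ij}| .$$

Within a window, $\Psi(e_i)$ is at most twice its starting value. The times with $e_i>\sigma$ lie in an initial subinterval on which $e_i\ge\sigma/2$, so (11) applies. The agents whose energy exceeds $\sigma$ somewhere in $I$ have mass at most $C\mathcal E_I/\sigma$. Hence $\mathcal M$ grows over $I$ by a factor at most $1+g_I$, where, up to negligible errors,
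$$g_I\preceq\sigma^{-2}\sqrt N\,\Gamma\big(EZ_I+\sqrt{\tau E}\,\mathcal E_I\big).$$
By (13) and $\sum_I\mathcal E_I\preceq\tau$,
$$\sum_Ig_I\preceq N^{5/2}\Gamma^{-1/2}=\Gamma^{-1/12}.$$
Since $\mathcal M(0)\le1$, we obtain $\mathcal M\le2$.

At any given time, the agents of $\mathcal J$ with $e_i\ge\sigma\sqrt N$ thus have mass at most $4e^{1-\sqrt N}$. Take a union over the $\Lambda^{O(1)}$ window endpoints. Outside a set of negligible mass, $e_i\le2E\Gamma^{-1/12}$ throughout $[0,T]$. Since $\Gamma=E^{(2-3\beta)/(2-2\beta)}$, the lemma follows. ∎

### Proof of Lemma 4

We argue by continuity in time, for all bodies together. Assume (i)–(iii) up to some time, with $\zeta$ in place of the factors $o(1)$ and $c/2$ in place of $c$. We recover the stated bounds, and improve (iii) strictly.

In Steps 1–3 we use stage units and write
$$r=|z|,\qquad H=|z|^2+|z'|^2,\qquad J=\det(z,z'),\qquad\theta_*=\theta\sqrt{1+\Omega^3}.$$

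*Step 1: forces.* At the gate, $z=(\theta,0)$ and $z'=(\Omega,\frac12)$. Nearby, $z''=O(1/\theta)$ and $(r^2)''=O(1)$. At $s=\theta\Omega^2$ we therefore have $r>\theta_*$ and $r'>0$. The state has changed by only $O(\Omega^2)=o(\kappa)$.

While $r\ge\theta_*$, write (7) as $z''+z=F$. The main part of $F$ is
$$-\kappa(z_2,z_1)\ \text{ for a pump},\qquad \varepsilon(\xi_1\sin s+\xi_2\cos s)\ \text{ for a passenger},\tag{14}$$
where $z_1,z_2$ are the coordinates of $z$. The second expression has an error $C\varepsilon$ times the pumps' error in (i).

Let $\hat w_j=w_j\Omega_k/V_k$. Since $\varepsilon_jw_j=j^2M_jV_{j+1}$, relations (6) give
$$\hat w_j=o(\theta)\quad(j<k),\qquad\sum_{j<k}\varepsilon_j\hat w_j\le Ck^2M_{k-1}\Omega_k=o(\mu/k).\tag{15}$$
Apart from the exterior force, the remaining parts of $F$ are as follows.

(a) Damping contributes $-\Omega z'=o(\kappa)$.

(b) Levels above $k$ contribute $O(\mu/k^2)$ to a pump and $O(\varepsilon_{k+1}/\rho)$ to a passenger. Both are $o(\kappa)$. Indeed, their total coefficients are $O(\varepsilon\rho^2/k^2)$ and $O(\varepsilon_{k+1})$, and by (8) each bracket in (7) is $O(1/\rho)$. This bound also covers $(k+1,2)$ after its early departure, since the weight drops by $\theta_{k+1}^2$. The only exception is the early pump $(k,2)$, before it first reaches $r=2\theta$. There the force is $O(\mu\rho/\theta)$, so its impulse is $o(\kappa)$ by Step 2.

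(c) Lower levels contribute $o(\kappa)$ by (15), if their weights are given the plateau value.

(d) The correction to (c) from level $j<k$ is a *layer force*. By (8), it acts only when $r\le\theta_*+\hat w_j$. It consists of a multiple of $z$, with coefficient $O(\varepsilon_j/\theta^2)$, and a remainder $O(\varepsilon_j(\hat w_j+\Omega)/\theta^2)$.

*Step 2: close passages.* If $r\le2\theta$, then (ii) gives $\kappa s=O(\theta)$, and (i) places $s$ near a multiple of $\pi$. On a fixed neighborhood of that multiple,
$$(r^2)''=2|z'|^2+2z\cdot z''\ge1/4 .$$
So there is at most one such passage per half period. It lasts $O(\theta)$, and $r$ has at most two monotone pieces in it. This convexity and (i) also keep $r>\theta_*$ for $\theta\Omega^2\le s\le1$.

In one passage, the layer force of level $j$ has impulse $O(\varepsilon_j)$. Its radial part leaves $J$ unchanged and changes $H$ by $O(\varepsilon_j\hat w_j/\theta)$. Including the remainders and using (15), all layer forces together give
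$$\Delta J=o(\kappa),\qquad\Delta H=o(\kappa/\theta)\qquad\text{per passage}.\tag{16}$$
By (ii), layer $j$ is met in at most $1+C\hat w_j/\kappa$ passages. The total layer impulse is therefore at most
$$C\sum_{k_0\le j<k}\varepsilon_j(1+\hat w_j/\kappa)=o(1).$$
Variation of constants now gives (i) for pumps, because $\kappa s\le C/k$ for them. The error in (14) is then $o(\varepsilon)$, and (i) follows for passengers.

*Step 3: staying on the plateau.* For a passenger with $\mu s\ge1/2$, (ii) follows directly from (i). Before then, the exterior force vanishes. By (i) and (14), the torque without the layer forces is at least $\frac14\kappa(1+\kappa s)(\sin^2s-C\zeta)$. With (16), this yields
$$J\ge\theta/2+c_2\kappa s(1+\kappa s),\qquad s\ge1,$$
for an absolute constant $c_2>0$.

Since $r\ge J/|z'|$ and $|z'|\le C(1+\kappa s)$, (ii) follows when $\kappa s\ge C_2\theta$, with $C_2$ large. If $\kappa s\le C_2\theta$, then (14) and (16) give $H-\theta^2\le\frac14+o(\kappa s/\theta)$. Hence
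$$r\ge\frac J{\sqrt{H-\theta^2}}\ge\theta+c_2\kappa s .$$

*Step 4: retired bodies.* Return to the original units, on $[t_k,t_{k+1}]$. Sums now run over bodies of level below $k$. Write $\alpha_b=\alpha(|z_b|^2)$, and let $f_b$ be the acceleration of $b$ due to its links with levels at least $k$. The energy of the retired bodies is
$$\mathcal E_k=\sum m_b\big(\tfrac12|\dot z_b|^2+p_bU(|z_b|)\big)+\sum m_bc_{bb'}^\gamma U(\sqrt Q)\asymp\sum m_b\big(|\dot z_b|^2+U(|z_b|)\big).$$
Let $\mathcal D_k\ge\frac12\sum m_b\alpha_b|\dot z_b|^2$ be the dissipation in their links with one another and with the core. Put $\mathcal F=\sum m_b|f_b|^2/\alpha_b$. Then $\dot{\mathcal E}_k\le-\frac12\mathcal D_k+C\mathcal F$.

We use a weighted cross term; a similar device for two agents appears in [11]. Let
$$X=\sum m_b\alpha_bz_b\cdot\dot z_b,\qquad\mathcal S=\sum m_b\alpha_b^2|z_b|^2 .$$
Then $|X|\le C\mathcal E_k$. In $\dot X$, the terms containing $\alpha'$ are nonpositive.

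A position coupling contributes positively to $\dot X$ only if $|z_{b'}|>2|z_b|$. Let $j<l$ be the two levels involved. By (iii) and (8), $\alpha(Q)\le\theta_l^{-2}\alpha_{b'}$. Also $m_bc_{bb'}^\gamma\le Cm_jm_l$. These contributions therefore total at most
$$C\mathcal S\sum_{j<l}\sqrt{m_jm_l}\,\theta_l^{-2}=o(\mathcal S).$$
Applying Cauchy–Schwarz to the damping and to $f_b$ gives $\dot X\le C\mathcal D_k-\frac12\mathcal S+C\mathcal F$.

On $[R_j,R_{j+1}]$ we have $U(r)\le C\Omega_{j-1}^2r^2$ and $\alpha(r^2)\ge\Omega_j^2$. Hence
$$\alpha(r^2)^2r^2\ge c\,\Omega_{k-1}^2U(r)\qquad(r\le R_{k-1}).$$
Only level $k-1$ can lie beyond $R_{k-1}$, and there $U(r)\le CV_{k-1}^2+\Omega_{k-1}^2r^2$. For a small $c'$, the function $\mathcal H=\mathcal E_k+c'X\asymp\mathcal E_k$ thus satisfies
$$\dot{\mathcal H}\le-c\,\Omega_{k-1}^2\mathcal H+C\Omega_{k-1}^2m_{k-1}V_{k-1}^2+C\mathcal F.\tag{17}$$

It remains to bound $\mathcal F$. For a body $b'$ of level at least $k$, the quantity $\alpha(Q)|2y_b+\gamma y_{b'}|$ is $O(\Omega_{k-1}V_k)$ during its close passages, and $O(\Omega_kV_{k+1})$ otherwise. By Step 2 and $\theta_k\le\rho_k^2$, its mean square over any interval of length $1/\Omega_k$ is $O(\theta_k\Omega_{k-1}^2V_k^2)$.

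If $b$ has level $j$, then $c_{bb'}^\gamma\le Cm_{b'}\varepsilon_j/m_j$ and $\alpha_b\ge\Omega_j^2$. So the mean of $\mathcal F$ over such an interval is at most
$$C\theta_k\Omega_{k-1}^2V_k^2m_k^2\sum_{j<k}\frac{M_j^2}{\rho_j^2m_j}\le C\theta_kM_k^2\,\Omega_{k-1}^2m_kV_k^2 .$$
By (6), this is smaller than the second term of (17). Since $1/\Omega_k\le\Omega_{k-1}^{-2}$, integration gives
$$\mathcal E_k(t)\le Ce^{-c\Omega_{k-1}^2(t-t_k)}\mathcal E_k(t_k)+\frac C{((k-1)!)^2}.$$

At $t_{k+1}$ the exponential equals $\exp(-c/(M_k\theta_k^2))=o(k^{-2})$. The two newly retired pumps bring energy $O((k!)^{-2})$. Induction on $k$ gives $\mathcal E_k\le C((k-2)!)^{-2}$ throughout the stage.

A retired body of level $j$ therefore has $|\dot z|^2+U(|z|)\le Cj^2V_j^2$. Since $U(r)\ge\frac12\Omega_j^2r^2$ for $r\le R_{j+1}$, we obtain $|z|+|\dot z|\le CjV_j/\Omega_j=o(w_j)$. This closes the argument. ∎

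### Proof of Lemma 5

Use $Z=\rho z$, and now let $r,H,J$ refer to $Z$. The next step of the weight begins at $r=1$. By Lemma 4,
$$Z=\mu s(\cos s,\tfrac12\sin s)+O(\zeta),\qquad Z'=\mu s(-\sin s,\tfrac12\cos s)+O(\zeta).$$
For $\mu s\le1-C\zeta$ we have $r\le1-\zeta$, and the exterior force vanishes. On the remaining interval we argue backwards from the end time $S$, where $r=1$ and $r'>0$, for as long as $r\le1$.

Put $\tilde w_j=\rho\hat w_j$ for $j<k$, and $\tilde w_k=\rho$. The exterior force from level $j$ is $O(\varepsilon_j)$ and acts only when $r\ge1-\tilde w_j$. This requires $|\sin s|\le C\sqrt\zeta$. On each such interval $(r^2)''\le-1$. In particular, $r<1$ on $[S-1,S)$.

Consider
$$h=H-1-J^2=(r')^2-(1-r^2)(1-J^2/r^2).$$
For $r\le1$ we have $h\ge-(1-r^2)$. At the gate, $h(S)=\Omega_{k+1}^2=o(\mu)$.

If $Z''+Z=F$, then $h'=2F\cdot(Z'-JZ^\perp)$, where $Z^\perp=(-Z_2,Z_1)$. Without the exterior force, $F=\mu(-2\sin s,\cos s)+O(\zeta\mu)$. This contributes
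$$3\mu\sin^2s+O(\zeta\mu)$$
to $h'$.

We claim that the exterior force changes $h$ by $O(\sqrt\zeta\mu)$ per half period. Its nonradial part is $O(\mu)$ and acts for time $O(\sqrt\zeta)$. Each radial term contributes at most a constant times its coefficient times the range of $r$ on which it acts. There are three cases.

- For levels $j<k$, these products sum to $o(\mu)$ by (15).
- For level $k$, the coefficients that vanish at the centers of the parameter balls are $O(\zeta\varepsilon)$. They contribute $O(\zeta\mu)$.
- For the two remaining coefficients, the rotated pump positions are $\frac\rho2(\sin s,0)+o(\rho)$ and $-\frac\rho2(0,\cos s)+o(\rho)$. Their inner products with $Z$ are $O(\sqrt\zeta\rho)$. Thus $Q>1$ requires $r\ge1-C\sqrt\zeta\rho$, and they contribute $O(\sqrt\zeta\mu)$.

This proves the claim. Since $\zeta$ is small,
$$1-r^2\ge-h\ge c\mu(S-s)\qquad(S-s\ge1).$$
So $r$ never returns to 1 in backward time, and the argument covers the whole interval.

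Layer $j$ is consequently met in at most $1+C\tilde w_j/\mu$ passages. By concavity, each spends time $O(\sqrt{\tilde w_j})$ in the layer. Using (15) and $\varepsilon_k\tilde w_k=\mu$, we conclude that
$$Y\le C\sum_{k_0\le j\le k}\varepsilon_j\sqrt{\tilde w_j}\,(1+\tilde w_j/\mu)\le C\sqrt\rho=o(1).\qquad∎$$
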